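\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Rd}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Sharp Concentration Inequalities for Bounded Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the factor missing from Chen's multivariate Hoeffding inequality for $n$ independent random vectors in a simplex. It has order $n^{-r/2}$, where $r$ is the number of distinct values other than $1$ among the ratios of the thresholds to the means. We prove an explicit inequality with this factor for every $n$. At integer thresholds we find the asymptotically best constant, which comes from a product of binomial distributions. If, in addition, every threshold differs from its mean and $n$ is large, we describe exact maximizers; for vectors with a common mean the best possible bound is then a multinomial tail probability. Multinomial and Dirichlet distributions serve as examples.
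\end{abstract}

\section{Introduction}

A basic question about concentration is how likely it is that all coordinates of a sample average deviate from their means at once. Bounded vectors can be shifted and rescaled into a simplex, so we consider independent random vectors $X_i=[X_{1,i},\dots,X_{k,i}]^\top$, $i=1,\dots,n$, satisfying
\begin{equation}\label{simplex}
X_{\ell,i}\ge 0,\qquad \sum_{\ell=1}^k X_{\ell,i}\le 1 .
\end{equation}
Their distributions may differ. Put
\[
\overline X_n=\frac1n\sum_{i=1}^nX_i,\qquad \mu=\E[\overline X_n].
\]
Reading inequalities between vectors coordinatewise, we want to bound $\Pr\{\overline X_n\ge z\}$ when $z\ge\mu$, and $\Pr\{\overline X_n\le z\}$ when $z\le\mu$. Set $\sigma=1$ in the first case and $\sigma=-1$ in the second. In both cases the event is
\[
\Ev=\{\sigma(\overline X_n-z)\ge0\}.
\]
With $\mu_0=1-\sum_{\ell=1}^k\mu_\ell$ and $z_0=1-\sum_{\ell=1}^kz_\ell$, Chen \cite[Theorem 1]{Chen} extended Hoeffding's inequality \cite{H63} to
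\begin{equation}\label{chen}
\Pr(\Ev)\le H_n:=\prod_{\ell=0}^k\Big(\frac{\mu_\ell}{z_\ell}\Big)^{nz_\ell}.
\end{equation}

The best bound under these hypotheses is
\[
P_n=\sup\Pr(\Ev),
\]
where the supremum runs over all independent vectors satisfying (\ref{simplex}) and $\E[\overline X_n]=\mu$. For $k=1$, Talagrand \cite{Tal} found that a factor of order $n^{-1/2}$ is missing from (\ref{chen}). We determine the missing factor in every dimension. Two new effects appear when $k\ge2$. The power of $n$ depends on coincidences among the ratios $z_\ell/\mu_\ell$. Moreover, even when these ratios are distinct, identically distributed vectors are not asymptotically extremal.

Section 2 states the results and relates them to earlier work. Section 3 treats multinomial and Dirichlet distributions. Sections 4, 5 and 6 contain the proofs.

\section{Main Results}

Throughout, $z\ne\mu$, and $\mu_\ell,z_\ell>0$ for $\ell=0,\dots,k$. Define $\rho_\ell=z_\ell/\mu_\ell$ and $s_\ell=\ln\rho_\ell$, so that $\sigma s_0<0\le\sigma s_\ell$ for $\ell\ge1$. For $\ell\ge 1$ let
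\[
q_\ell=\frac{\rho_\ell(1-\rho_0)}{\rho_\ell-\rho_0}\in(0,1],
\qquad\text{so that}\qquad
1-q_\ell=\frac{\rho_0(\rho_\ell-1)}{\rho_\ell-\rho_0}.
\]
Since $z_\ell/q_\ell=(z_\ell-\rho_0\mu_\ell)/(1-\rho_0)$, we have
\begin{equation}\label{weights}
\sum_{\ell=1}^k z_\ell/q_\ell=1.
\end{equation}
Let $0<\delta\le1$. We call disjoint nonempty sets $G_1,\dots,G_r\subseteq\{1,\dots,k\}$ \emph{$\delta$-separated} if $|s_0|\ge\delta$ and, for every $j$,
\[
|s_\ell|\ge\delta,\qquad |s_\ell-s_{\ell'}|\ge\delta\qquad\text{for all }\ell\in G_j,\ \ell'\notin G_j .
\]
For such sets put
\[
v_j=\sum_{\ell\in G_j}z_\ell(1-q_\ell),\qquad m_j=n\sum_{\ell\in G_j}z_\ell .
\]

\begin{theorem}\label{T1}
For every $n$ and all $\delta$-separated sets $G_1,\dots,G_r$,
\begin{equation}\label{main}
\Pr(\Ev)\le H_n\prod_{j=1}^r\min\Big\{1,\ \frac{12}{\delta\sqrt{nv_j}}\Big\}.
\end{equation}
\end{theorem}

The constant $12$ has not been optimized. Nearly equal ratios may be placed in one set to keep $\delta$ large. The best power of $n$ comes from the following choice, which is always available and which we adopt everywhere except in Section 4:
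\begin{quote}
$G_1,\dots,G_r$ are the level sets of $\ell\mapsto\rho_\ell$ on $\{\ell\ge1:\rho_\ell\ne1\}$, and $\delta$ is the largest number in $(0,1]$ for which they are $\delta$-separated.
\end{quote}
Let $t_j$ be the common value of $|s_\ell-s_0|$ on $G_j$, and define
\[
B_n=H_n\prod_{j=1}^r\frac{1}{(1-e^{-t_j})\sqrt{2\pi nv_j}} .
\]
To express uniformity, call $(\mu,z)$ \emph{$\eta$-regular} if $\mu_\ell\ge\eta$, $z_\ell\ge\eta$ and $\delta\ge\eta|s_\ell|$ for $\ell=0,\dots,k$. Every pair is $\eta$-regular for some $\eta>0$. A single $\eta$ serves for all the pairs $(\mu,\mu+\tau(z-\mu))$, $0<\tau\le1$, and for these $\delta$ has order $\tau$. The next two theorems therefore reach down to deviations of order $n^{-1/2}$.

\begin{theorem}\label{T2}
For every $\eta>0$ there is a constant $C$ such that, whenever $(\mu,z)$ is $\eta$-regular and $\delta\sqrt n\ge C$,
\[
e^{-C\delta^2}\Big(1-\frac{C}{\delta\sqrt n}\Big)B_n\ \le\ P_n\ \le\ \Big(1+\frac{C}{\delta\sqrt n}\Big)B_n .
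\]
If $nz$ is an integer vector, the factor $e^{-C\delta^2}$ can be deleted.
\end{theorem}

Thus $P_n$ has exact order $H_nn^{-r/2}$ for every fixed $(\mu,z)$, and (\ref{main}) is optimal up to a factor independent of $n$. The constant in $B_n$ is best possible at integer thresholds, and at all thresholds for moderate deviations. The lower bound comes from dividing the sample into classes, each contributing to only one set $G_j$, so that $\Pr(\Ev)$ becomes a product of $r$ binomial tails.

The closest earlier results are scalar. Besides \cite{Tal} and its refinement in \cite{FGL}, there is Bentkus's theorem \cite{B04} that for $k=1$ and integer $nz$, $P_n$ is at most $e$ times the binomial tail. Passing to a half-space that contains the orthant cannot gain more than order $n^{-1/2}$ over (\ref{chen}), as the Bahadur--Rao theorem \cite{BR} shows for multinomial trials. For a fixed distribution, Ney \cite{Ney} showed that large deviation probabilities of convex sets have prefactors between $n^{-k/2}$ and $n^{-1/2}$. His constants depend on the distribution, whereas $P_n$ also ranges over degenerate distributions and over distributions that vary with $i$ and $n$.

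Our last result has no error term. Let $\bar\mu_0=\mu_0$ and $\bar\mu_j=\sum_{\ell\in G_j}\mu_\ell$. Let $u_0=0\in\mathbb R^k$, and let $u_j\in\mathbb R^k$ have entries $\mu_\ell/\bar\mu_j$ on $G_j$ and zeros elsewhere.

\begin{theorem}\label{T3}
For every $\eta>0$ there is a constant $C$ with the following property. Suppose that $(\mu,z)$ is $\eta$-regular, $z_\ell\ne\mu_\ell$ for all $\ell$, the numbers $m_1,\dots,m_r$ are integers, and $\delta\sqrt n\ge C$.

{\rm(a)} If $\E[X_i]=\mu$ for every $i$, then
\[
\Pr(\Ev)\le\Pr\{\sigma(M_j-m_j)\ge0,\ j=1,\dots,r\},
\]
where $(M_0,\dots,M_r)$ is multinomial with parameters $n$ and $(\bar\mu_0,\dots,\bar\mu_r)$. Equality holds when $\Pr\{X_i=u_j\}=\bar\mu_j$ for all $i$ and $j$.

{\rm(b)} The unrestricted supremum $P_n$ is attained by vectors with values in $\{u_0,\dots,u_r\}$. They can be chosen so that at most $\binom{r+1}{3}$ of them take more than two values, and any two with the same set of values have the same distribution.
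\end{theorem}

Part (b) expresses $P_n$ as a maximum over a family whose number of parameters depends only on $r$. It is a multivariate counterpart of Hoeffding's description of extremal Bernoulli trials \cite{H56}. In the scalar case with mean $1/2$, a bound that is exact at integer thresholds is due to Bentkus \cite{B01}.

\section{Applications}

We illustrate the results with the two families considered in \cite{Chen}.

\subsection{Multinomial Distribution}

Let $M$ count the outcomes $1,\dots,k$ in $n$ independent trials with outcome probabilities $\mu_0,\dots,\mu_k$. Theorem \ref{T1} multiplies the bound of \cite[Theorem 2]{Chen} by the product in (\ref{main}). The improved bound remains valid when the outcome probabilities vary between trials and have average $\mu$.

It is instructive to compare $P_n$ with the multinomial tail. Suppose that $nz$ is an integer vector, and define $\widetilde M$ like $M$ with $z$ in place of $\mu$. For integer vectors $a\ge0$,
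\begin{equation}\label{mult}
\Pr\{M=nz+\sigma a\}=H_n\exp\Big(-\sum_{\ell=1}^k|s_\ell-s_0|a_\ell\Big)\Pr\{\widetilde M=nz+\sigma a\}.
\end{equation}
For fixed $(\mu,z)$, Stirling's formula and dominated convergence give
\[
\Pr\{\sigma(M-nz)\ge0\}\sim\frac{H_n}{\sqrt{z_0}}\prod_{\ell=1}^k\frac1{(1-e^{-|s_\ell-s_0|})\sqrt{2\pi nz_\ell}} .
\]
If $r<k$, the ratio of $P_n$ to this probability grows like $n^{(k-r)/2}$. Hence the literal analogue of Bentkus's comparison fails for orthants, whatever constant replaces $e$. If $r=k$, the ratio tends to $(z_0/\prod_{\ell=1}^k(1-q_\ell))^{1/2}$. This exceeds $1$ for $k\ge2$, because by (\ref{weights}) $z_0$ is the average of the numbers $1-q_\ell\in(0,1)$ with weights $z_\ell/q_\ell$.

For example, let $\mu=[0.2,0.2]^\top$ and let $n$ run through the multiples of $20$. Then
\[
P_n\sim\frac{10H_n}{\pi n}\quad\text{for }z=[0.3,0.4]^\top,\qquad
P_n\sim\frac{1.4H_n}{\sqrt{0.42\pi n}}\quad\text{for }z=[0.35,0.35]^\top .
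\]

\subsection{Dirichlet Distribution}

Let each $X_i$ consist of the coordinates $1,\dots,k$ of a Dirichlet vector with parameters $\lambda\mu_0,\dots,\lambda\mu_k$, where $\lambda>0$. Then $\E[X_i]=\mu$, so Theorems \ref{T1} and \ref{T3}(a) sharpen \cite[Theorem 3]{Chen} uniformly in $\lambda$.

When $r=k$, no bound that is uniform in $\lambda$ has a smaller order. Indeed, $n\overline X_n$ converges in distribution to $M$ as $\lambda\to0$. The supremum of $\Pr(\Ev)$ over $\lambda$ is therefore at least $\Pr\{\sigma(M_\ell-nz_\ell)>0,\ \ell=1,\dots,k\}$, which has order $H_nn^{-k/2}$ by Stirling's formula.

\section{Proof of Theorem \ref{T1}}

The proof rests on three lemmas. From now on we append the coordinate $X_{0,i}=1-\sum_{\ell\ge1}X_{\ell,i}$. We regard $X_i,\mu,z$ as points of the simplex $\Delta$ whose vertices are the unit vectors $e_0,\dots,e_k$ of $\mathbb R^{k+1}$. Put $S=\sum_iX_i$ and $s=(s_0,\dots,s_k)$.

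The \emph{rounding} of $X_i$ is a random vertex $Y_i$ with $\Pr\{Y_i=e_\ell\mid X_i\}=X_{\ell,i}$, the pairs $(X_i,Y_i)$ being independent. It has the same mean as $X_i$, and
\[
\E[g(Y_i)]-\E[g(X_i)]=\E[\Rd g(X_i)],\qquad\text{where}\quad \Rd g(x)=\sum_{\ell=0}^kx_\ell g(e_\ell)-g(x).
\]
Write $\partial_{ab}$ for the derivative in the direction $e_a-e_b$. The first lemma is the principle behind pipage rounding \cite{AS}.

\begin{lemma}\label{edge}
Let $g$ be real and smooth, with $\partial_{ab}^2g\ge0$ on $\Delta$ for all $a\ne b$. Then $\Rd g\ge0$ on $\Delta$. If $f$ is complex and smooth, with $|\partial_{ab}^2f|\le\partial_{ab}^2g$ on $\Delta$ for all $a\ne b$, then $|\Rd f|\le\Rd g$.
\end{lemma}

\begin{proof}
If $x_a,x_b>0$, then $\Rd g$ is concave on the chord of $\Delta$ through $x$ in the direction $e_a-e_b$. Both ends of the chord have fewer nonzero coordinates than $x$. Since $\Rd g$ vanishes at the vertices, induction gives $\Rd g\ge0$. For the second claim, apply the first to $g-\operatorname{Re}(\zeta f)$ for every $\zeta$ of modulus $1$.
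\end{proof}

Define $T:\mathbb R^{k+1}\to\mathbb R^r$ by $(Tx)_j=\sum_{\ell\in G_j}x_\ell$. For $\theta\in\mathbb R^r$ let $|\theta|=\max_j|\theta_j|$. For a random point $X$ of $\Delta$ let
\[
\Phi_X(\theta)=\E\big[e^{\ip{s}{X}+\ii\ip{\theta}{TX}}\big].
\]
Inequality (\ref{chen}) amounts to the case $\theta=0$ of the following estimate.

\begin{lemma}\label{gauss}
If $|\theta|\le\delta/4$, then
\[
\prod_{i=1}^n|\Phi_{X_i}(\theta)|\le\exp\Big(-\frac n2\Big(1-\frac{4|\theta|^2}{\delta^2}\Big)\sum_{j=1}^rv_j\theta_j^2\Big).
\]
\end{lemma}

\begin{proof}
Fix $i$ and write $X=X_i$, $Y=Y_i$. Let $G=\bigcup_jG_j$ and $\vartheta_\ell=\ip{\theta}{Te_\ell}$. Thus $\vartheta_\ell=\theta_j$ on $G_j$, and $\vartheta_\ell=0$ outside $G$. Separation gives $|\vartheta_a-\vartheta_b|\le|s_a-s_b|/2$ for all $a,b$.

\emph{Step 1: rounding.} Since $|\ip{\theta}{Tx}|\le1/4$ on $\Delta$, the argument $\phi$ of $\Phi_X(\theta)$ satisfies $|\phi|\le1/4$. Let $f(x)=e^{\ip sx+\ii\ip\theta{Tx}-\ii\phi}$. Then
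\[
\partial_{ab}^2f=\big(s_a-s_b+\ii(\vartheta_a-\vartheta_b)\big)^2f
\]
either vanishes or has an argument of modulus at most $2\arctan(1/2)+1/2<\pi/2$. Lemma \ref{edge} applies to $\operatorname{Re}f$ and yields
\[
|\Phi_X(\theta)|=\E[\operatorname{Re}f(X)]\le\E[\operatorname{Re}f(Y)]\le|\Phi_Y(\theta)|.
\]

\emph{Step 2: splitting into Bernoulli parts.} Let $a_\ell=\rho_\ell\Pr\{Y=e_\ell\}$, and put
\[
A=\sum_{\ell=0}^ka_\ell,\qquad b=\sum_{\ell\notin G}a_\ell\ge a_0,
\]
\[
W=\sum_{\ell\in G}\frac{a_\ell(1-q_\ell)}{q_\ell},\qquad
L=\sum_{\ell\in G}a_\ell(1-q_\ell)(1-\cos\vartheta_\ell).
\]
Let $\omega=1$ if $b\ge W$, and $\omega=b/W$ otherwise. Then
\[
\Phi_Y(\theta)=(b-\omega W)+(1-\omega)\sum_{\ell\in G}a_\ell e^{\ii\vartheta_\ell}
+\omega\sum_{\ell\in G}\frac{a_\ell}{q_\ell}\big(1-q_\ell+q_\ell e^{\ii\vartheta_\ell}\big).
\]
As $|1-q+qe^{\ii\vartheta}|\le1-q(1-q)(1-\cos\vartheta)$, we obtain $|\Phi_Y(\theta)|\le A-\omega L$.

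\emph{Step 3: a bound that is linear in the mean.} We claim that
\begin{equation}\label{linear}
A-\omega L\le\exp\big(A-1-(1-3.5|\theta|^2/\delta^2)L\big).
\end{equation}
This is clear if $\omega=1$, so let $\omega<1$. Put $\gamma=|1-1/\rho_0|$. We have $\sigma(1-1/\rho_0)=-\gamma$, and $\sigma(1-1/\rho_\ell)=\gamma(1-q_\ell)/q_\ell\ge0$ for $\ell\ge1$. Hence
\[
\sigma(A-1)=\sum_{\ell=0}^ka_\ell\,\sigma(1-1/\rho_\ell)\ge\gamma(W-a_0)\ge(1-\omega)\gamma W .
\]
For $\ell\in G$, one of $\rho_0,\rho_\ell$ is at most $e^{-\delta}$ and the other is at least $e^\delta$, so
\[
\frac1{\gamma(1-q_\ell)}=\frac1{|1-\rho_0|}+\frac1{|\rho_\ell-1|}\le\coth\frac\delta2\le\frac{2.2}\delta .
\]
Since $b<W$, it follows that $A\le\sum_{\ell\in G}a_\ell/q_\ell\le2.2\gamma W/\delta$. With $\xi=\min\{1,|1-1/A|\}$, these inequalities give $1-\omega\le2.2\xi/\delta$. Therefore
\[
1-\omega/A=(1-\omega)+\omega(1-1/A)\le3.2\,\xi/\delta .
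\]
The standard inequality $1-u+u\ln u\ge3(u-1)^2/(2u+4)$, at $u=1/A$, gives $A-1-\ln A\ge\frac38A\xi^2$. Consequently
\[
\ln A-\frac{\omega L}A-(A-1-L)\le\frac{3.2L\xi}\delta-\frac38A\xi^2
\le\frac{(3.2L)^2}{1.5A\delta^2}\le\frac{3.5L|\theta|^2}{\delta^2},
\]
where the last step uses $L\le A|\theta|^2/2$. As $A-\omega L\le Ae^{-\omega L/A}$, this proves (\ref{linear}).

Finally, the values of $A$ for $i=1,\dots,n$ add up to $n\sum_\ell\rho_\ell\mu_\ell=n$. Those of $L$ add up to $n\sum_jv_j(1-\cos\theta_j)$. Multiply (\ref{linear}) over $i$ and use $1-\cos x\ge\frac12x^2(1-x^2/12)$ and $\delta\le1$.
\end{proof}

We pass from transforms to probabilities by a band-limited majorant, in the manner of Esseen's concentration inequality. The majorant is that of Graham and Vaaler \cite{GV}, and we verify the properties that we use. Our convention is $\hat h(\theta)=\int h(x)e^{-\ii\theta x}\,dx$.

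\begin{lemma}\label{GVl}
For $t>0$ there is a continuous integrable function $h_t$ with $h_t(x)\ge e^{-tx}\mathbf 1_{\{x\ge0\}}$ for all real $x$, and with equality at the integers. Its transform vanishes outside $[-2\pi,2\pi]$ and satisfies $|\hat h_t|\le\hat h_t(0)=1/(1-e^{-t})$. Moreover,
\[
|\hat h_t(\theta)|\le e^{t/2}(2\pi-|\theta|)\qquad\text{for }\pi\le|\theta|\le2\pi .
\]
\end{lemma}

\begin{proof}
Define
\[
h_t(x)=\frac{\sin^2\pi x}{\pi^2}R(x),\qquad
R(x)=\sum_{a=0}^\infty e^{-ta}\Big[\frac1{(x-a)^2}-\frac t{x-a}+\frac tx\Big].
\]
The series for $h_t$ converges uniformly and in $L^1$, and it has the stated values at the integers. The function $\psi(w)=w/(1-e^{-w})$ is increasing on $\mathbb R$. Expanding it in a geometric series gives, for $x<0$,
\[
R(x)=\int_0^\infty e^{xw}[\psi(t+w)-\psi(t)]\,dw\ge0 .
\]
For $-1<x<0$ we have $\int_{\mathbb R}e^{xw}\psi(w)\,dw=\sum_{a\in\mathbb Z}(x-a)^{-2}=\pi^2/\sin^2\pi x$, and so
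\[
R(x)-\frac{\pi^2e^{-tx}}{\sin^2\pi x}=\frac{\psi(t)}x-\int_0^\infty e^{-xw}\psi(t-w)\,dw .
\]
Both sides are meromorphic in $\operatorname{Re}x>-1$. The identity therefore persists for $x>0$, where its right side is nonnegative. This proves the majorization.

The transforms of $\sin^2(\pi x)/(\pi x)^2$ and, in $L^2$, of $\sin^2(\pi x)/(\pi^2x)$ vanish outside $[-2\pi,2\pi]$. Inside, they equal $1-|\theta|/(2\pi)$ and $-\ii\operatorname{sgn}(\theta)/(2\pi)$. Summing the series gives the support of $\hat h_t$ and, for $0\le\theta\le2\pi$,
\[
\hat h_t(\theta)=\frac{2\pi-\theta+\ii\beta(e^{-\ii\theta}-1)}{2\pi(1-e^{-t-\ii\theta})},\qquad
\beta=\frac t{e^t-1}\in[1-t/2,1].
\]
This gives $\hat h_t(0)$, which dominates $|\hat h_t|$ because $h_t\ge0$. If $u=2\pi-\theta\in[0,\pi]$, the numerator is $(1-\beta)u+\ii\beta(e^{\ii u}-1-\ii u)$, of modulus at most $u(t+u)/2$. Also
\[
|1-e^{-t+\ii u}|^2=4e^{-t}\big(\sinh^2(t/2)+\sin^2(u/2)\big)\ge e^{-t}(t+u)^2/4 .
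\]
Since $|\hat h_t|$ is even, the last claim follows.
\end{proof}

We can now prove Theorem \ref{T1}. A subfamily of a $\delta$-separated family is $\delta$-separated, and the empty family corresponds to (\ref{chen}). It is therefore enough to prove (\ref{main}) without the minima. Let $m=(m_1,\dots,m_r)$ and $y=\sigma(TS-m)$. On $\Ev$ we have $y\ge0$ and
\begin{equation}\label{tilt}
\ip s{S-nz}=\sum_{\ell=1}^k|s_\ell-s_0|\,\sigma(S_\ell-nz_\ell)\ge2\delta\sum_{j=1}^ry_j .
\end{equation}
The function $g(x)=h_{16\pi}(\delta x/(8\pi))$ majorizes $e^{-2\delta x}\mathbf 1_{\{x\ge0\}}$. Its transform is supported in $[-\delta/4,\delta/4]$ and has modulus at most $8\pi/(\delta(1-e^{-16\pi}))$. Since $e^{-n\ip sz}=H_n$, Fourier inversion and Lemma \ref{gauss} give
\begin{align*}
\Pr(\Ev)&\le\E\Big[e^{\ip s{S-nz}}\prod_jg(y_j)\Big]
=\frac{H_n}{(2\pi)^r}\int e^{-\ii\ip\theta m}\prod_j\hat g(\sigma\theta_j)\prod_i\Phi_{X_i}(\theta)\,d\theta\\
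&\le H_n\prod_j\frac4{\delta(1-e^{-16\pi})}\int_{\mathbb R}e^{-3nv_jx^2/8}\,dx
=H_n\prod_j\frac{4\sqrt{8\pi/3}}{(1-e^{-16\pi})\,\delta\sqrt{nv_j}} .
\end{align*}
The numerical constant in each factor is less than $11.6$. \qed

\section{Proof of Theorem \ref{T2}}

We begin by merging coordinates. Replace the coordinates in each $G_j$ by their sum, and do the same with those for which $\rho_\ell=1$, if there are any. This preserves $H_n,t_j,v_j,m_j,\delta$ and $\eta$-regularity, and it can only enlarge $\Ev$. Conversely, take vectors for the merged problem and split each merged coordinate in proportion to the $\mu_\ell$. The resulting vectors have average mean $\mu$. The two events coincide, because on each level set $z$ is proportional to $\mu$. Hence merging does not change $P_n$.

From now on we therefore assume that $G_j=\{j\}$, and that either $k=r$, or $k=r+1$ and $\rho_k=1$. In particular $|s_a-s_b|\ge\delta$ for all $a\ne b$.

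Put $N=n\delta^2\le n$, and assume that $N$ is large. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\eta$ and may change from line to line. Regularity gives $k<1/\eta$ and $\eta\le e^{\ip sx}\le1/\eta$ on $\Delta$. It also gives, for $1\le j\le r$,
\[
|\rho_0-1|\asymp|\rho_j-1|\asymp t_j\asymp\delta,\qquad q_j\asymp1-q_j\asymp v_j\asymp1,\qquad B_n\asymp H_nN^{-r/2}.
\]

Let $Q=[-2\pi,2\pi]^r$ and
\[
w(\theta)=(2\pi)^{-r}H_ne^{-\ii\ip\theta m}\prod_j\hat h_{t_j}(\sigma\theta_j).
\]
By the identity in (\ref{tilt}) and Lemma \ref{GVl}, the sequence $X=(X_1,\dots,X_n)$ satisfies
\begin{equation}\label{I}
\Pr(\Ev)\le I(X):=\E\Big[e^{\ip s{S-nz}}\prod_jh_{t_j}(y_j)\Big]=\int_Qw(\theta)\prod_i\Phi_{X_i}(\theta)\,d\theta .
\end{equation}
Write $\|\theta\|$ for the distance from $\theta$ to $2\pi\mathbb Z^r$ in the norm $|\cdot|$. Lemma \ref{GVl} also gives
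\begin{equation}\label{w}
|w|\le w(0)=B_n\prod_j\sqrt{\frac{nv_j}{2\pi}},\qquad
|w(\theta)|\le C\delta\|\theta\|\,w(0)\quad\text{if }|\theta|>\pi .
\end{equation}
Define
\[
A_i=\Phi_{Y_i}(0),\quad d_i=A_i-\Phi_{X_i}(0),\quad d=\sum_id_i,\quad D=d+\sum_i(A_i-1)^2 .
\]
By convexity $d_i\ge0$. We have $\ln\Phi_{X_i}(0)\le A_i-1-c(A_i-1)^2-cd_i$ and $\sum_iA_i=n$, so
\begin{equation}\label{deficit}
\Pr(\Ev)\le H_n\prod_i\Phi_{X_i}(0)\le H_ne^{-cD}.
\end{equation}
This disposes of sequences with large $D$. The next lemma handles the others.

\begin{lemma}\label{decay}
There is $c_0=c_0(\eta)>0$ such that the following holds if $D\le c_0N$. Let $\Pi(\theta)$ be the product of $|\Phi_{X_i}(\theta)|$ over all $i$, or over all $i$ but one. Then
\begin{gather}
\Pi(\theta)\le Ce^{-cn|\theta|^2}\qquad\text{for }|\theta|\le\pi,\label{inner}\\
\int_{|\theta|>\pi}|w(\theta)|\,\Pi(\theta)\,d\theta\le CB_ne^{-cD}\,\frac{\delta^2+d}{\sqrt N}\le\frac{CB_n}{\sqrt N}.\label{outer}
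\end{gather}
\end{lemma}

\begin{proof}
Since $\partial_{ab}^2e^{\ip sx}\ge\eta\delta^2$, Lemma \ref{edge} applies to $e^{\ip sx}-\frac14\eta\delta^2\sum_\ell x_\ell^2$. Writing $|\cdot|_1$ for the $\ell^1$ norm, we get
\begin{equation}\label{near}
\E|X_i-Y_i|_1=2\,\E\Big[1-\sum_{\ell=0}^kX_{\ell,i}^2\Big]\le Cd_i/\delta^2 .
\end{equation}
Let $p_{\ell,i}=\E[X_{\ell,i}]$. From
\[
\sigma(A_i-1)=\sum_{\ell\ge1}p_{\ell,i}|\rho_\ell-1|-p_{0,i}|\rho_0-1|
\]
we obtain $p_{0,i}\ge cp_{j,i}-C|A_i-1|/\delta$ for $1\le j\le r$. Multiply by $p_{j,i}$, sum over $i$, and apply the Cauchy--Schwarz inequality to both terms. If $c_0$ is small, this gives
\begin{equation}\label{spread}
\sum_ip_{0,i}\,p_{j,i}\ge n\big(c\mu_j^2-C\sqrt{D/N}\big)\ge cn .
\end{equation}

Let $X_i'$ be an independent copy of $X_i$. Let $\widetilde\E$ denote expectation after the law of each has been multiplied by the density $e^{\ip sx}/\Phi_{X_i}(0)\ge\eta^2$. Define
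\[
\Psi_i(\theta)=1-\Big|\frac{\Phi_{X_i}(\theta)}{\Phi_{X_i}(0)}\Big|^2
=\frac12\widetilde\E\big|1-e^{\ii\ip\theta{T(X_i-X_i')}}\big|^2,\qquad\Psi=\sum_i\Psi_i .
\]
Then $|\Phi_{X_i}(\theta)|\le\Phi_{X_i}(0)e^{-\Psi_i(\theta)/2}$, and the right side is at least $\eta e^{-1/2}$. By (\ref{deficit}), for either choice of $\Pi$,
\begin{equation}\label{Pi}
\Pi\le Ce^{-cD-\Psi/2}.
\end{equation}
For each $j$, the Cauchy--Schwarz inequality and a comparison with the roundings give
\begin{align*}
\sqrt{n\Psi(\theta)}&\ge c\sum_i\E\big|1-e^{\ii\ip\theta{T(X_i-X_i')}}\big|\\
&\ge c\sum_i\Big(p_{0,i}\,p_{j,i}|1-e^{\ii\theta_j}|-2|\theta|\,\E|X_i-Y_i|_1\Big).
\end{align*}
Choose $j$ so that $\theta_j$ is farthest from $2\pi\mathbb Z$. By (\ref{near}) and (\ref{spread}),
\begin{equation}\label{Psi}
\sqrt{\Psi(\theta)/n}\ge c\|\theta\|-C|\theta|\,d/N .
\end{equation}
For $|\theta|\le\pi$ we have $\|\theta\|=|\theta|$, so $\Psi(\theta)\ge cn|\theta|^2$ there if $c_0$ is small. With (\ref{Pi}) this proves (\ref{inner}).

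The function $\sqrt\Psi$ is even, and it is subadditive by Minkowski's inequality. Cut $Q$ into $4^r$ closed cubes of side $\pi$. If $\theta^*$ minimizes $\Psi$ on one of them, then throughout that cube
\[
4\Psi(\theta)\ge\Psi(\theta-\theta^*)\ge cn|\theta-\theta^*|^2 .
\]
Hence $\int_Qe^{-\Psi/4}\,d\theta\le Cn^{-r/2}$. Furthermore, (\ref{Psi}) shows that on $Q$
\[
\delta\|\theta\|e^{-\Psi(\theta)/4}\le C\delta\big(n^{-1/2}+d/N\big)\le C(\delta^2+d)/\sqrt N .
\]
These two estimates, (\ref{w}) and (\ref{Pi}) give the first inequality in (\ref{outer}). The second follows from $\delta^2+d\le1+D$.
\end{proof}

\emph{The upper bound.} If $D>c_0N$, then (\ref{deficit}) gives $\Pr(\Ev)\le H_ne^{-cN}\le B_n$ for large $N$. Otherwise we split the integral in (\ref{I}) into three parts.

For $|\theta|\le\delta/4$, put $V=n\sum_jv_j\theta_j^2$. Lemma \ref{gauss} gives
\[
\prod_i|\Phi_{X_i}(\theta)|\le e^{-V/2}+\frac{2|\theta|^2}{\delta^2}Ve^{-3V/8}.
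\]
As $w(0)\int_{\mathbb R^r}e^{-V/2}\,d\theta=B_n$, this part contributes at most $B_n(1+C/N)$. By (\ref{inner}), the part with $\delta/4<|\theta|\le\pi$ contributes at most $CB_ne^{-cN}$. By (\ref{outer}), the rest contributes at most $CB_n/\sqrt N$. The upper bound follows.

\medskip
\emph{The lower bound.} For $\ell\ge1$ let $f_\ell$ be the fractional part of $nz_\ell$. For each $\ell$ with $f_\ell>0$, let one of the vectors be the constant $f_\ell e_\ell+(1-f_\ell)e_0$. If $k=r+1$, let $\lfloor nz_k\rfloor$ further vectors equal $e_k$; this will make $S_k=nz_k=n\mu_k$.

By (\ref{weights}), the remaining vectors can be divided into $r$ classes of sizes $n_j=nz_j/q_j+O(1)$. Let a vector of class $j$ equal $e_j$ with probability
\[
\frac{n\mu_j-f_j}{n_j}=\frac{1-\rho_0}{\rho_j-\rho_0}+O(1/n)\in(0,1),
\]
and let it equal $e_0$ otherwise. Then $\E[S]=n\mu$.

For the vectors in the $r$ classes and for those equal to $e_{r+1}$, we have $\Phi_{X_i}(0)=A_i=1+O(1/n)$. For each of the at most $k$ other vectors, $\ln\Phi_{X_i}(0)=A_i-1+O(\delta^2)$. Since $\sum_i(A_i-1)=0$,
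\begin{equation}\label{mass}
\prod_i\Phi_{X_i}(0)\ge e^{-C/n-C\delta^2},
\end{equation}
and the term $C\delta^2$ is absent when $nz$ is an integer vector.

Let $\widetilde{\Pr}$ be the tilted law, under which the $X_i$ are independent with the densities used in Lemma \ref{decay}. Under this law the variables $y_j=\sigma(S_j-m_j)$ are independent and integer-valued. Up to a sign and a shift, $y_j$ is binomial with parameters $n_j$ and $q_j+O(1/n)$. Its mean is $O(1)$ and its variance is $nv_j+O(1)$. The de Moivre--Laplace local limit theorem, with its uniform error $O(1/n)$, gives
\[
\widetilde{\Pr}\{y_j=a\}\ge\frac1{\sqrt{2\pi nv_j}}\Big(1-\frac{C(1+a)}{\sqrt n}\Big),\qquad a=0,1,2,\dots
\]
Undoing the tilt, we have
\[
\Pr(\Ev)=H_n\prod_i\Phi_{X_i}(0)\prod_{j=1}^r\sum_{a=0}^\infty e^{-t_ja}\,\widetilde{\Pr}\{y_j=a\}.
\]
Now use (\ref{mass}), the identity $\sum_{a\ge0}(1+a)e^{-ta}=(1-e^{-t})^{-2}$, and $1-e^{-t_j}\asymp\delta$. This gives the lower bound. \qed

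\section{Proof of Theorem \ref{T3}}

We keep the notation of Section 5. Merging preserves the property of having a common mean, and splitting turns the vertex $e_j$ into $u_j$. So we may again work with the merged problem, in which now $k=r$ and $nz$ is an integer vector.

Write $\Pr_X(\Ev)$ for the probability of $\Ev$ under the sequence $X$, and $\Pr_Y(\Ev)$ for that under its rounding $Y$. The majorant of Lemma \ref{GVl} is exact at the integers, so
\begin{equation}\label{exact}
{\Pr}_X(\Ev)\le I(X),\qquad{\Pr}_Y(\Ev)=I(Y).
\end{equation}

\begin{lemma}\label{round}
Let $\alpha>0$, and let $N$ be sufficiently large in terms of $\eta$ and $\alpha$. If $\Pr_X(\Ev)\ge\alpha B_n$, then $\Pr_X(\Ev)\le\Pr_Y(\Ev)$.
\end{lemma}

\begin{proof}
By (\ref{deficit}) and the hypothesis, $D\le c_0N$. Following Lindeberg's replacement method, let
\[
Z^i=(Y_1,\dots,Y_i,X_{i+1},\dots,X_n),\qquad i=0,\dots,n .
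\]
Rounding a vector preserves its mean and its value of $A_i$, and replaces its value of $d_i$ by $0$. Hence Lemma \ref{decay} applies to every $Z^i$. Write $I=I_0+I_1$, where $I_0$ is the part of the integral (\ref{I}) over $|\theta|\le\pi$. Both parts are real, by the symmetry $\theta\mapsto-\theta$.

Let $g(x)=e^{\ip sx}$ and $f(x)=g(x)(e^{\ii\ip\theta{Tx}}-1)$. Put $\theta_0=0$ and $\varepsilon(\theta)=|\theta|/\delta+|\theta|^2/\delta^2$. On $\Delta$,
\[
|\partial_{ab}^2f|=\Big|\Big(1+\ii\frac{\theta_a-\theta_b}{s_a-s_b}\Big)^2e^{\ii\ip\theta{Tx}}-1\Big|\,\partial_{ab}^2g
\le5\varepsilon(\theta)\,\partial_{ab}^2g .
\]
Lemma \ref{edge} therefore gives
\begin{equation}\label{swap}
|\Phi_{Y_i}(\theta)-\Phi_{X_i}(\theta)-d_i|\le5\varepsilon(\theta)d_i .
\end{equation}
Since $|\Phi_{X_i}(\theta)/\Phi_{X_i}(0)-1|\le|\theta|$, it follows that
\[
\Big|\Phi_{Y_i}(\theta)-\Big(1+\frac{d_i}{\Phi_{X_i}(0)}\Big)\Phi_{X_i}(\theta)\Big|\le6\varepsilon(\theta)d_i .
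\]
Multiply by $w$ and by the other $n-1$ transforms, and integrate over $|\theta|\le\pi$. By (\ref{w}) and (\ref{inner}),
\[
I_0(Z^i)-I_0(Z^{i-1})\ge d_i\Big(\frac{I_0(Z^{i-1})}{\Phi_{X_i}(0)}-\frac{CB_n}{\sqrt N}\Big).
\]
The hypothesis and (\ref{outer}) give $I_0(Z^0)\ge\alpha B_n/2$ for large $N$. As $\Phi_{X_i}(0)\le1/\eta$, induction shows that each difference on the left is at least $\alpha\eta d_iB_n/4$. Thus
\begin{equation}\label{gain}
I_0(Y)-I_0(X)\ge\alpha\eta\,dB_n/4 .
\end{equation}

Next we show that
\begin{equation}\label{loss}
|I_1(Y)-I_1(X)|\le C\,dB_n/\sqrt N .
\end{equation}
If $d\ge\delta^2$, apply (\ref{outer}) to $X$ and to $Y$ separately. If $d<\delta^2$, note that (\ref{swap}) gives $|\Phi_{Y_i}-\Phi_{X_i}|\le Cd_i/\delta^2$ on $Q$. Applying (\ref{outer}) to $Z^i$ with the $i$th factor omitted, we get
\[
|I_1(Z^i)-I_1(Z^{i-1})|\le\frac{Cd_i}{\delta^2}\cdot\frac{B_n\delta^2}{\sqrt N}.
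\]
Summing over $i$ proves (\ref{loss}) in this case too.

For large $N$, (\ref{gain}) and (\ref{loss}) imply $I(Y)\ge I(X)$. The lemma follows from (\ref{exact}).
\end{proof}

\emph{Part (a).} If all the means equal $\mu$, then $\sum_iY_i$ is the multinomial vector in the statement. Sum (\ref{mult}) over the integer vectors $a$ with $0\le a_j\le1/\delta$. There are at least $\delta^{-r}$ of them. Since $1/\delta\le\sqrt n$ and $t_j\le C\delta$, Stirling's formula shows that each term is at least $cH_nn^{-r/2}$. Hence $\Pr_Y(\Ev)\ge\alpha B_n$ for some $\alpha=\alpha(\eta)>0$.

If $\Pr_X(\Ev)<\alpha B_n$, the desired inequality is immediate. Otherwise it follows from Lemma \ref{round}. Equality holds when $X=Y$.

\medskip
\emph{Part (b).} For large $N$, Theorem \ref{T2} gives $P_n\ge B_n/2$. By Lemma \ref{round} with $\alpha=1/4$, the supremum may be restricted to vertex-valued vectors. For such vectors, with means $p_1,\dots,p_n\in\Delta$,
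\[
\Pr(\Ev)=\partial_{p_1}\cdots\partial_{p_n}F,\qquad F(x)=\sum_{a\in J}\prod_{j=0}^r\frac{x_j^{a_j}}{a_j!}.
\]
Here $\partial_p$ is the derivative in the direction $p$, and $J$ is the set of nonnegative integer vectors $a$ with sum $n$ and $\sigma(a_j-m_j)\ge0$ for $1\le j\le r$. By compactness, the maximum under the constraint $\sum_ip_i=n\mu$ is attained. Choose a maximizer with the fewest nonzero entries in total.

The set $J$ is M-convex: if $a,a'\in J$ and $a_j>a_j'$, there is an index $l$ with $a_l<a_l'$ and $a-e_j+e_l\in J$. Indeed, any $l$ with $a_l<a'_l$ will do, because $J$ consists of the integer points of a box that have sum $n$.

Br\"and\'en and Huh proved that the exponential generating polynomial of an M-convex set is Lorentzian, and that differentiation in a nonnegative direction preserves this property \cite[Theorem 3.10 and Corollary 2.11]{BH}. A Lorentzian quadratic form has at most one positive eigenvalue. So if all the means except $p_i$ and $p_{i'}$ are fixed, then $\Pr(\Ev)=p_i^\top Up_{i'}$, where $U$ is symmetric with at most one positive eigenvalue.

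Let $u\ne0$ have coordinate sum zero and be supported in the intersection of the supports of $p_i$ and $p_{i'}$. The pair $(p_i+\lambda u,\ p_{i'}-\lambda u)$ is feasible for $\lambda$ in a compact interval with $0$ in its interior. On this interval the polynomial
\[
\varphi(\lambda)=(p_i+\lambda u)^\top U(p_{i'}-\lambda u)
\]
is maximal at $0$. It cannot be constant, since an endpoint would then give a maximizer with fewer nonzero entries. Hence it is strictly concave, which means $u^\top Uu>0$.

If two supports shared three indices, $U$ would thus be positive definite on a plane, which is impossible. Each triple of indices therefore lies in at most one support, and at most $\binom{r+1}3$ vectors take more than two values.

Finally, suppose that $p_i\ne p_{i'}$ have the same support, and take $u=p_{i'}-p_i$. Then $\varphi(1)=\varphi(0)$, so the strictly concave function $\varphi$ has two maximizers. This contradiction completes the proof. \qed

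\end{document}
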